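# Chaotic Projections onto Countably Many Hyperplanes: Convergence and the Matsaev Ideal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projections onto finitely many hyperplanes with a common point converge strongly, whatever their order. For countably many hyperplanes this can fail. We find the exact spectral condition on a Riesz basis of normals that guarantees convergence in every order. Let $U$ be a bounded invertible operator on a separable infinite-dimensional real Hilbert space, and take as normals the images under $U$ of an orthonormal basis. If $U^*U$ is a multiple of the identity plus a compact operator whose singular values satisfy $\sum_k s_k/k<+\infty$, then every chaotic orbit of a consistent problem converges strongly. This extends to polyhedra with these normals and to extrapolated parallel projections. If the condition fails, the orthonormal basis can be chosen so that some chaotic sequence of exact projections does not converge even weakly. We also prove that asynchronous iterations with a $d\times d$ matrix of norm at most $c/\log d$ converge under arbitrarily long delays, provided that each coordinate keeps reading whole past iterates in chronological order. The order $1/\log d$ is optimal.

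**Key Words.** Chaotic control, Convex feasibility problem, Extrapolated projections, Gauss–Seidel method, Matsaev ideal, Riesz bases, Truncated variation.

**AMS Classification.** 90C25, 65J10, 47B10, 46B70.

## 1. Introduction

Let $(S_i)_{i\in I}$ be a countable family of closed convex subsets of a real Hilbert space $\Xi$, with projectors $(P_i)_{i\in I}$ and nonempty intersection $S$. The simplest way to look for a point in $S$ is to iterate

$$a_{n+1}=P_{i(n)}(a_n). \tag{1.1}$$

The control is *chaotic* if all that is known about $(i(n))_{n\ge0}$ is that it takes each value in $I$ infinitely often.

For finitely many closed subspaces, chaotic orbits converge weakly [1], although not always strongly [14]. For finitely many hyperplanes they converge strongly. In the language of linear systems, this goes back to Ostrowski's theorem on free-steering relaxation [18]. Combettes [7, Theorem 5.3] proved strong convergence for finite families of hyperplanes, half-spaces, and polyhedra, and for a much more general algorithm. His results on infinite families under chaotic control require an interior point, a strongly regular point, or uniform convexity. He also showed, using a construction of Bruck [5], that finiteness cannot simply be dropped: chaotic projections onto a dense family of rays in the plane can circle the origin forever [7, Example 4.1].

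That example relies on sets that are nearly parallel. It leaves open the case of an infinite system of linear equations or inequalities that is well conditioned, in the sense that its normals form a Riesz basis. This paper determines exactly which spectral information on such a system makes the order of the projections irrelevant. The framework is given by the next two definitions.

**Definition 1.1** [7]. Fix $C\in\mathbb N^*$, $\delta\in\,]0,1/C[$, and $\varepsilon,\eta\in\,]0,1]$. An orbit of the *extrapolated method of parallel projections* (EMOPP) satisfies

$$a_{n+1}=a_n-\lambda_n\sum_{i\in I_n}w_{i,n}u_{i,n},\qquad u_{i,n}=a_n-P_{i,n}(a_n), \tag{1.2}$$

subject to the following rules.

- (a) $I_n\subset I$ and $1\le\operatorname{card}I_n\le C$.
- (b) $P_{i,n}$ projects onto a closed convex set $S_{i,n}\supset S_i$ with $d(a_n,S_{i,n})\ge\eta\, d(a_n,S_i)$.
- (c) The weights are nonnegative and sum to $1$, and $w_{i,n}\ge\delta$ if $a_n\notin S_i$.
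- (d) $\varepsilon\le\lambda_n\le(2-\varepsilon)L_n$, where $L_n=\sum_iw_{i,n}\|u_{i,n}\|^2/\|\sum_iw_{i,n}u_{i,n}\|^2$, and $L_n=1$ if all the $u_{i,n}$ vanish.

The projections are *exact* if $S_{i,n}=S_i$. The control is *chaotic* if each $i\in I$ belongs to infinitely many $I_n$.

**Definition 1.2.** The *Matsaev ideal* $\mathfrak S_\omega$ [17], [9] consists of the compact operators $K$ whose singular values $s_1(K)\ge s_2(K)\ge\cdots$ satisfy

$$\|K\|_\omega=\sum_{k\ge1}s_k(K)/k<+\infty. \tag{1.3}$$

A countable family $(b_j)_{j\in J}$ of nonzero vectors is a *Matsaev family* if its Gram matrix $G=(\langle b_j\mid b_k\rangle)$ is a bounded operator on $\ell^2(J)$, if $G-\mathrm{Id}\in\mathfrak S_\omega$, and if every element of $\ker G$ has finite support.

Every finite family of nonzero vectors is a Matsaev family. So is every Riesz basis for which $G-\mathrm{Id}$ lies in a Schatten class of finite exponent. Our results are as follows.

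- (a) For a consistent countable family of polyhedra whose normals come from a Matsaev family, every chaotic orbit of EMOPP with exact projections converges strongly to a point in $S$. For hyperplanes, half-spaces, and slabs, approximate projections are allowed (Theorem 5.1).
- (b) If $\Xi$ is separable, $U$ is bounded and invertible, and $U^*U\notin\mathbb R\,\mathrm{Id}+\mathfrak S_\omega$, then there is an orthonormal basis $(e_j)$ for which a chaotic orbit of (1.1) on the hyperplanes $\{Ue_j\}^\perp$ fails to converge weakly (Theorem 4.1). Together with (a), this gives a necessary and sufficient condition (Theorem 5.2).
- (c) In dimension $d$, the norm threshold for asynchronous iterations that read whole iterates in chronological order is of order $1/\log d$ (Theorem 5.3).

**Remark 1.1.** The results we know of for infinitely many subspaces restrict the control. It is admissible in [4] and [7], obeys periodicity conditions in [8], and is greedy or random in [10]. A single pass through a sequence of hyperplanes is studied in [15]. Variants of the planar counterexample are given in [13]. To our knowledge, neither half of Theorem 5.2 has appeared before.

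**Remark 1.2.** Two ingredients come from elsewhere. The seminorm of Section 2 is an integral of the truncated variation studied in [16]. Modulo constant sequences, it is equivalent to the norm of the interpolation space $(v_1,\ell_\infty)_{1/2,2}$ of Pisier and Xu [20]. Proposition 2.1 is a form of the logarithmic closeness of that space to Hilbert space, which goes back to their work, and we give a direct proof of the form we need. The building block of Section 4 exploits the unboundedness of triangular truncation [9], which Oswald [19] used to slow down cyclic relaxation for finite matrices.

Section 2 introduces the seminorm and estimates the action of a matrix on it. Section 3 derives an inequality that holds for every control. Section 4 constructs weakly divergent orbits, and Section 5 contains the convergence theorems.

## 2. General Propositions

**Notations.** A *string* is a finite sequence $f=(f(n))$ in a euclidean space, indexed by an interval of integers. We write $\|f\|_\infty=\max_n\|f(n)\|$ and $\operatorname{Var}f=\sum_n\|f(n)-f(n-1)\|$. We use the standard facts that $\|\cdot\|_\omega$ is a norm, that it is monotone on positive operators, and that $\|AKB\|_\omega\le\|A\|\,\|K\|_\omega\|B\|$.

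**Definition 2.1.** For a string $f$ and $t>0$, let

$$V_t(f)=\min\{\operatorname{Var}g\mid\|f-g\|_\infty\le t\},\qquad [f]=\Big(\int_0^{\infty}V_t(f)\,dt\Big)^{1/2}. \tag{2.1}$$

For a family $f=(f_j)_{j\in J}$ of real strings, let $[\![f]\!]=(\sum_j[f_j]^2)^{1/2}$.

A string in $\mathbb R^J$ thus has two seminorms. The first, $[f]$, is invariant under rotations. The second, $[\![f]\!]$, does not increase when each coordinate is sampled at its own times. We show that they differ by a logarithmic factor at most.

**Lemma 2.1.** *The following statements hold.*

- (i) *$[\,\cdot\,]$ is a seminorm that vanishes on constant strings, and*
$$\tfrac12\sum_{k\in\mathbb Z}2^kV_{2^k}(f)\le[f]^2\le\sum_{k\in\mathbb Z}2^kV_{2^k}(f).$$
- (ii) *$\|f(n)-f(m)\|\le2[f]$. A string with a single jump, of size $s$, has $[f]=s/2$.*
- (iii) *$[g\circ f\circ\tau]\le[f]$ if $g$ is nonexpansive and $\tau$ is nondecreasing.*
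- (iv) *If $f^1,\dots,f^p$ are the restrictions of $f$ to the intervals of a partition of its domain, then*
$$\sum_l[f^l]^2\le[f]^2\le\sum_l\big([f^l]^2+4\|f^l\|_\infty^2\big).$$

*Proof.* (i) Homogeneity follows by a change of variable. For $0<\theta<1$ we have $V_t(f+g)\le V_{\theta t}(f)+V_{(1-\theta)t}(g)$. Hence $[f+g]^2\le[f]^2/\theta+[g]^2/(1-\theta)$, and minimizing over $\theta$ gives the triangle inequality. The dyadic bounds hold because $V_t(f)$ is nonincreasing in $t$.

(ii) Integrate $V_t(f)\ge(\|f(n)-f(m)\|-2t)_+$. This is an equality across a single jump.

(iii) These compositions increase neither the variation nor the uniform distance.

(iv) The first inequality follows from $\sum_lV_t(f^l)\le V_t(f)$. For the second, let $m_l=\|f^l\|_\infty$. Approximate $f^l$ by $0$ if $m_l\le t$. Otherwise use a minimizer in (2.1), which is then bounded by $2m_l$. Counting the jumps between intervals, we get $V_t(f)\le\sum_l(V_t(f^l)+4m_l1_{t<m_l})$. Now integrate. $\square$

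The *$t$-skeleton* of $f$ is the string $g$ that starts at the same point as $f$, with $g(n)=f(n)$ if $\|f(n)-g(n-1)\|>t$ and $g(n)=g(n-1)$ otherwise. Then $\|f-g\|_\infty\le t$. The jumps of $g$ are increments of $f$ over nonoverlapping intervals, each of size greater than $t$. A string within $t/4$ of $f$ retains at least half of each such increment. Therefore

$$\operatorname{Var}g\le t^{-1}\operatorname{Var}_2f\quad\text{and}\quad\operatorname{Var}g\le2V_{t/4}(f), \tag{2.2}$$

where $\operatorname{Var}_2f$ is the largest sum of squared increments of $f$ over nonoverlapping intervals.

**Lemma 2.2.** *Let $J$ be finite, let $E:\mathbb R^r\to\mathbb R^J$ be a linear isometry, and let $q\ge1$ be an integer with $4^q\ge r$. Then:*

- (i) *$[E^*f]\le14\sqrt q\,[\![f]\!]$ for every string $f$ in $\mathbb R^J$;*
- (ii) *$[\![Ef]\!]\le39\sqrt q\,[f]$ for every string $f$ in $\mathbb R^r$.*

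*Proof.* Let $v_j\in\mathbb R^r$ be the rows of $E$, and discard those that vanish. The numbers $p_j=\|v_j\|^2/r$ sum to $1$.

(i) The operator $Tx=\sum_j\sqrt{p_j}\,x_jv_j$ satisfies

$$\|Tx\|^2\le\sum_jp_jx_j^2,\qquad\|Tx\|\le2^q\sum_jp_j|x_j|. \tag{2.3}$$

Put $F_j=f_j/\sqrt{p_j}$, so that $TF=E^*f$. Let $F_j^m$ attain $V_{2^m}(F_j)$ and set $\nu_m=\sum_jp_jV_{2^m}(F_j)$. By Lemma 2.1(i), $\sum_m2^m\nu_m\le2[\![f]\!]^2$.

Fix $k\in\mathbb Z$ and write

$$F=(F-F^k)+h+F^{k+q},\qquad h=\sum_{m=k}^{k+q-1}(F^m-F^{m+1}).$$

By (2.3), $\|T(F-F^k)\|_\infty\le2^k$ and $\operatorname{Var}TF^{k+q}\le2^q\nu_{k+q}$.

Let $d_m$ be the increment of $F_j^m-F_j^{m+1}$ over a given interval. Since $|d_m|\le6\cdot2^m$,

$$\Big(\sum_md_m\Big)^2\le2\sum_m|d_m|\sum_{m'\le m}|d_{m'}|\le24\sum_m2^m|d_m|.$$

Summing over nonoverlapping intervals and using (2.3) gives $\operatorname{Var}_2Th\le48\sum_{m=k}^{k+q-1}2^m\nu_m$. We replace $Th$ by its $2^k$-skeleton and obtain from (2.2)

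$$V_{2^{k+1}}(TF)\le2^q\nu_{k+q}+48\cdot2^{-k}\sum_{m=k}^{k+q-1}2^m\nu_m.$$

Multiplying by $2^{k+1}$ and summing over $k$ yields $[TF]^2\le4(1+48q)[\![f]\!]^2\le196q[\![f]\!]^2$.

(ii) The functionals $\ell_j(y)=\langle v_j\mid y\rangle/\sqrt{p_j}$ satisfy

$$\sum_jp_j\ell_j(y)^2=\|y\|^2,\qquad|\ell_j(y)|\le2^q\|y\|, \tag{2.4}$$

and $[\![Ef]\!]^2=\sum_jp_j[\ell_j(f)]^2$. Let $g_m$ be the $2^m$-skeleton of $f$, and now put $\nu_m=\operatorname{Var}g_m$. By (2.2) and Lemma 2.1(i), $\sum_m2^m\nu_m\le16[f]^2$.

The string $u_m=g_m-g_{m+1}$ starts at $0$, is bounded by $3\cdot2^m$, and has at most $2^{-m}\nu_m+2^{-m-1}\nu_{m+1}$ jumps. If $(y_{m,l})_l$ lists its values after these jumps, then

$$\sum_{m,l}\|y_{m,l}\|^2\le180[f]^2. \tag{2.5}$$

Fix $k$ and set

$$h_j=\ell_j(g_k)+\sum_{m=k-q}^{k-1}\ell_j(u_m)\,1_{|\ell_j(u_m)|>2^k/q}.$$

Since $f=(f-g_{k-q})+\sum_{m=k-q}^{k-1}u_m+g_k$, (2.4) gives $\|\ell_j(f)-h_j\|_\infty\le2^{k+1}$. Hence

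$$\sum_jp_jV_{2^{k+1}}(\ell_j(f))\le\nu_k+2\sum_{j,m,l}p_j|\ell_j(y_{m,l})|\,1_{2^k<q|\ell_j(y_{m,l})|}.$$

Multiply by $2^{k+1}$, sum over $k$, and use $\sum_{2^k<s}2^k\le2s$. By (2.4) and (2.5), $[\![Ef]\!]^2\le(32+1440q)[f]^2\le39^2q[f]^2$. $\square$

**Proposition 2.1.** *For every finite real matrix $K$ and every string $f$ in its domain,*

$$[\![Kf]\!]\le546\,\|K\|_\omega[\![f]\!]. \tag{2.6}$$

*Proof.* The singular value decomposition gives $K=\sum_r(s_r-s_{r+1})E_r'E_r^*$, where $E_r$ and $E_r'$ are isometries defined on $\mathbb R^r$. The least $q\ge1$ with $4^q\ge r$ satisfies $q\le1+\frac12\lfloor\log_2r\rfloor\le\sum_{k\le r}1/k$. By Lemma 2.2,

$$[\![Kf]\!]\le546\sum_r(s_r-s_{r+1})\sum_{k\le r}\frac1k\,[\![f]\!]=546\,\|K\|_\omega[\![f]\!].\qquad\square$$

**Remark 2.1.** Taking $f_k(n)=x_k1_{n\ge k}$ and using Lemma 2.1(ii), we recover the classical bound for triangular truncation on $\mathfrak S_\omega$ [9]:

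$$\sum_j\Big(\sum_{k\le j}K_{jk}x_k\Big)^2\le546^2\|K\|_\omega^2\|x\|^2. \tag{2.7}$$

## 3. Estimates for Arbitrary Controls

In this section every family $(b_j)_{j\in J}$ is countable and has a bounded Gram operator. Zero vectors are allowed.

**Definition 3.1.** A *path* consists of points $a_0,\dots,a_N$, indices $j(n)\in J$, reals $\Delta_n$, and real strings $(f_j)_{j\in J}$ on $\{0,\dots,N\}$ such that

$$a_n=a_{n-1}+\Delta_nb_{j(n)},\qquad\langle a_n\mid b_{j(n)}\rangle=f_{j(n)}(n)\qquad(1\le n\le N). \tag{3.1}$$

Write $\|\Delta\|^2=\sum_n\Delta_n^2$. The family is *stable* if there is a constant $\Gamma$ such that every path satisfies

$$(\forall u\in\Xi)\quad[\langle a\mid u\rangle]\le\Gamma\|u\|\big([\![f]\!]+\|\Delta\|\big). \tag{3.2}$$

A path is thus a sequence of projections onto hyperplanes that move parallel to themselves. Allowing this motion is what makes the induction below possible.

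**Lemma 3.1.** *If $G=\mathrm{Id}+K$ with $\|K\|_\omega\le1/1092$, the family is stable.*

*Proof.* A path uses finitely many indices, and we restrict $K$ to them. Write $a_n=a_0+\sum_jx_j(n)b_j$, where $x_j(n)$ is the sum of the $\Delta_m$ with $m\le n$ and $j(m)=j$. Put

$$y_j=f_j-\langle a_0\mid b_j\rangle-(Kx)_j.$$

By (3.1), $x_j(n)=y_j(n)$ whenever $j(n)=j$. Let $n_j$ be the first such time. Let $\tau_j(n)$ be the last such time not exceeding $n$, with $\tau_j(n)=n_j$ for $n<n_j$. Then

$$x_j(n)=y_j(\tau_j(n))-\Delta_{n_j}1_{n<n_j}.$$

Lemma 2.1 and Proposition 2.1 give $[\![x]\!]\le[\![f]\!]+\frac12[\![x]\!]+\frac12\|\Delta\|$. Finally,

$$[\langle a\mid u\rangle]\le\sum_j|\langle b_j\mid u\rangle|\,[x_j]\le\|G\|^{1/2}\|u\|\,[\![x]\!].\qquad\square$$

**Lemma 3.2.** *Fix $k\in J$ and let $P$ be the projector onto $\{b_k\}^\perp$. If $(b_j)_{j\ne k}$ and $(Pb_j)_{j\ne k}$ are stable, so is $(b_j)_{j\in J}$.*

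*Proof.* Take a path and put $M=[\![f]\!]+\|\Delta\|$. The implied constants below do not depend on the path. By Lemma 2.1(iii), deleting times at which the point does not move leaves the left side of (3.2) unchanged and does not increase the right side. We may therefore assume that $b_k\neq0$ and that $k$ is selected at least once, say at times $n_1<\dots<n_p$.

Let $\varphi(n)=\langle a_n\mid b_k\rangle$. Cut $\{0,\dots,N\}$ just before each $n_l$, and let $\varphi^0,\dots,\varphi^p$ be the resulting restrictions of $\varphi$. On each piece we have a path for $(b_j)_{j\ne k}$. Stability and Lemma 2.1(iv) give

$$\sum_l[\varphi^l]^2=O(M^2).$$

Let $\tau$ equal $n_l$ on piece $l\ge1$ and $n_1$ on piece $0$. Then $\varphi\circ\tau=f_k\circ\tau$. The string $\varphi-\varphi\circ\tau$ is bounded by $2[\varphi^l]$ on piece $l\ge1$, and by $2[\varphi^0]+|\Delta_{n_1}|\,\|b_k\|^2$ on piece $0$. By Lemma 2.1(iv) its seminorm is $O(M)$. Since $[f_k\circ\tau]\le M$, we get $[\varphi]=O(M)$.

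The numbers $c_j=\langle b_j\mid b_k\rangle/\|b_k\|^2$ are square summable, and

$$\langle Pa_n\mid Pb_j\rangle=\langle a_n\mid b_j\rangle-c_j\varphi(n).$$

After deletion of the times $n_l$, the points $Pa_n$ therefore form a path for $(Pb_j)_{j\ne k}$ with strings $f_j'=f_j-c_j\varphi$, and $[\![f']\!]=O(M)$. Hence $[\langle Pa\mid u\rangle]=O(M\|u\|)$. The result follows from

$$\langle a\mid u\rangle=\langle Pa\mid u\rangle+\varphi\,\langle b_k\mid u\rangle/\|b_k\|^2.\qquad\square$$

**Proposition 3.1.** *Every Matsaev family is stable. Consequently, there is a constant $\Gamma$ such that, whenever $a_n=a_{n-1}+\Delta_nb_{j(n)}$ and $\langle a_n\mid b_{j(n)}\rangle=c_{j(n)}+t_n$ for $1\le n\le N$, with arbitrary reals $c_j$ and $t_n$,*

$$\|a_N-a_0\|^2\le\Gamma\sum_{n=1}^N(\Delta_n^2+t_n^2). \tag{3.3}$$

*Proof.* Let $K=G-\mathrm{Id}$. Since $K$ is compact, $\ker G$ is finite-dimensional and $G\ge\gamma>0$ on its orthogonal complement. Let $F\subset J$ be a finite set that supports $\ker G$, and let $T=J\setminus F$. For $D\subset F$, let $\Pi_D$ be the projector onto the span of $(b_j)_{j\in D}$. By Lemma 3.2 and induction on $\operatorname{card}F$, it suffices to choose $F$ so that all the families

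$$\big((\mathrm{Id}-\Pi_D)b_j\big)_{j\in T},\qquad D\subset F, \tag{3.4}$$

are stable.

Let $B_F$ and $B_T$ be the operators $x\mapsto\sum_jx_jb_j$ on $\ell^2(F)$ and $\ell^2(T)$. Since $\ker G\subset\ell^2(F)$, the nonzero eigenvalues of $B_F^*B_F$ are at least $\gamma$. Hence $\Pi_D\le\Pi_F\le\gamma^{-1}B_FB_F^*$, and

$$0\le B_T^*\Pi_DB_T\le\gamma^{-1}K_{TF}K_{FT}.$$

The Gram operator of (3.4) is $\mathrm{Id}+K_{TT}-B_T^*\Pi_DB_T$. Its distance to $\mathrm{Id}$ in $\|\cdot\|_\omega$ is thus at most $(1+\gamma^{-1}\|K\|)\|K_{TJ}\|_\omega$.

As $F$ increases to $J$, we have $\|K_{TJ}\|\to0$ and $s_k(K_{TJ})\le s_k(K)$. Dominated convergence gives $\|K_{TJ}\|_\omega\to0$. Lemma 3.1 therefore applies to (3.4) for $F$ large enough.

For (3.3), take $f_j(0)=c_j$ and $f_j(n)=c_j+t_n1_{j(n)=j}$. Lemma 2.1(iv), applied to $f_j-c_j$ with the partition into singletons, gives $[\![f]\!]^2\le4\sum_nt_n^2$. Now use (3.2) and Lemma 2.1(ii). $\square$

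**Remark 3.1.** An inequality of type (3.3) was proved by Sakai [21] for finitely many subspaces under quasi-periodic control. Related estimates for arbitrary controls and finitely many lines appear in [12]. In (3.3) the family may be infinite, and the constant depends on neither the control nor the number of indices used.

## 4. Weak Convergence

This section concerns only the iteration (1.1). Its purpose is to prove the following result.

**Theorem 4.1.** *Let $\Xi$ be separable and infinite-dimensional, and let $U$ be a bounded invertible operator on $\Xi$ such that $A=U^*U\notin\mathbb R\,\mathrm{Id}+\mathfrak S_\omega$. Then there is an orthonormal basis $(e_j)_{j\ge1}$ such that some chaotic orbit of (1.1) on the hyperplanes $S_j=\{Ue_j\}^\perp$ does not converge weakly.*

We construct approximate orbits that travel from a point to its opposite with smaller and smaller errors. Each is obtained from the previous one by adding a block of coordinates. The new block oscillates with a small amplitude, and each old coordinate is moved only at moments when the oscillation cancels its residual.

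### 4.1. Two Lemmas

**Lemma 4.1.** *After multiplying $U$ by a positive constant, one can find $\sigma\in\{-1,1\}$ and a nonincreasing sequence $(\gamma_k)_{k\ge1}$ in $]0,1/2]$, with $\gamma_k\to0$ and $\sum_k\gamma_k/k=+\infty$, that have the following property. Let $K$ be an operator on a separable Hilbert space $X$ with an orthonormal eigenbasis. Suppose that its eigenvalues satisfy $0<t_j\le\gamma_{k(j)}$ for distinct even integers $k(j)$. Then there is a linear isometry $W:X\to\Xi$ such that $W^*AW=\mathrm{Id}+\sigma K$.*

*Proof.* We first obtain an orthonormal sequence $(\phi_k)$ such that

$$\langle A\phi_k\mid\phi_l\rangle=(1+\sigma\gamma_k)1_{k=l}. \tag{4.1}$$

Suppose that $A-c\,\mathrm{Id}$ is compact for some $c$. Then $c>0$, and we rescale to $c=1$. The positive or the negative part of $A-\mathrm{Id}$ lies outside $\mathfrak S_\omega$. We take its eigenvectors, omitting finitely many to ensure $\gamma_1\le1/2$.

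Otherwise, the essential spectrum of $A$ contains two points, and we rescale so that $1$ lies strictly between them. On the unit sphere of any closed subspace of finite codimension, $\langle A\phi\mid\phi\rangle$ takes every value strictly between these points. Let $\sigma=1$ and $\gamma_k=c'/\ln(k+2)$ with $c'>0$ small. We can then choose $\phi_k$ inductively, orthogonal to $\phi_l$ and $A\phi_l$ for all $l<k$, so that (4.1) holds.

Now choose distinct odd integers $k'(j)$ with $\gamma_{k'(j)}\le t_j$. The plane spanned by $\phi_{k(j)}$ and $\phi_{k'(j)}$ contains a unit vector $\psi_j$ with $\langle A\psi_j\mid\psi_j\rangle=1+\sigma t_j$. Let $W$ send the $j$th eigenvector of $K$ to $\psi_j$. $\square$

A *block* of size $d$ is the space of functions $\xi:\mathbb Z/d\mathbb Z\to\mathbb C$, regarded as a real Hilbert space with $\|\xi\|^2=d^{-1}\sum_s|\xi(s)|^2$. Put $\zeta=e^{2\pi\mathrm i/d}$. Given positive numbers $t_1,\dots,t_{d-1}$, the associated *multiplier* is the complex linear map that annihilates constants and multiplies the function $s\mapsto\zeta^{ms}$ by $t_m$. As a real operator it is symmetric, and each $t_m$ occurs twice among its eigenvalues.

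**Lemma 4.2.** *Let $\alpha,h>0$ and let $(\mu_m)_{m\ge1}$ be positive with $\sum_m\mu_m/m=+\infty$. There are a size $d$ and a multiplier $K$, with $0<t_m\le\mu_m$, that have the following property. For a Lipschitz curve $z:\mathbb R\to\mathbb C$ and $p\in\mathbb Z$, define*

$$\xi_p(q\bmod d)=z(qh/d)\qquad(p-d<q\le p). \tag{4.2}$$

*Then, with $\tau=ph/d$ and for every $v\in\mathbb C$,*

$$|(K\xi_p)(p)-\mathrm i\alpha v|\le h|v|+2(\alpha+h)\operatorname*{ess\,sup}_{[\tau-h,\tau]}|z'-v|. \tag{4.3}$$

*Proof.* Choose $r$ and $t_m\in\,]0,\mu_m]$, for $m\le r$, with $\sum_{m\le r}t_m/(2\pi m)=\alpha/h$. Put $c_m=t_m/(d(1-\zeta^m))$. For fixed $m\le r$, we have $c_m\to\mathrm it_m/(2\pi m)$ as $d\to\infty$. Take $d$ large, and then take $t_m>0$ very small for $r<m<d$. This gives

$$\Big|\sum_mc_m-\mathrm i\alpha/h\Big|\le1,\qquad\sum_m|c_m|\le\alpha/h+1. \tag{4.4}$$

With $y_q=z(qh/d)$, summation by parts yields

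$$(K\xi_p)(p)=\sum_m\frac{t_m}d\sum_{l=0}^{d-1}\zeta^{ml}y_{p-l}=\sum_mc_m\sum_{l=1}^d(1-\zeta^{ml})(y_{p-l+1}-y_{p-l}).$$

Each increment of $y$ differs from $hv/d$ by at most $h/d$ times the essential supremum in (4.3). Moreover, $\sum_{l=1}^d(1-\zeta^{ml})=d$. Thus (4.3) follows from (4.4). $\square$

### 4.2. Approximate Orbits

Take $\sigma$ and $(\gamma_k)$ from Lemma 4.1, and fix in advance

$$\beta_n=\gamma_{8n}/2,\qquad\rho_n=10^{-n},\qquad\kappa_n=\beta_n\rho_n/12,\qquad\epsilon_n=\kappa_{n+1}\rho_{n+1}/2. \tag{4.5}$$

We shall choose blocks $X_n$ of sizes $d_n$, with multipliers $K_n$ whose eigenvalues satisfy

$$0<t_{n,m}\le\gamma_{8(D_n+m)},\qquad D_n=d_1+\dots+d_{n-1}. \tag{4.6}$$

By monotonicity, $\sum_m\gamma_{8(D_n+m)}/m=+\infty$, so Lemma 4.2 is available at each stage.

For $x=(\xi^n)$ in $X=\bigoplus_nX_n$, let $\bar\xi^n$ denote the mean of $\xi^n$, and put

$$\ell_n(x)=\sum_{m<n}(\operatorname{Re}\bar\xi^m+\operatorname{Im}\bar\xi^m).$$

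Define a symmetric operator $K$ by

$$\langle Kx\mid x\rangle=\sum_n\langle K_n\xi^n\mid\xi^n\rangle+\sum_n\beta_n|\bar\xi^n|^2+2\sum_n\kappa_n\ell_n(x)\operatorname{Re}\bar\xi^n. \tag{4.7}$$

Since $|\ell_n(x)\operatorname{Re}\bar\xi^n|\le2n\beta_n^{-1}\sum_m\beta_m|\bar\xi^m|^2$, the third sum is at most half of the second in absolute value. The restriction of $K$ to blockwise constant functions is therefore compact, positive, and injective. Its $j$th eigenvalue is at most $\frac32\beta_{\lceil j/2\rceil}\le\gamma_{4j-2}$. The remaining eigenvalues of $K$ are the $t_{n,m}$, each taken twice, and we assign them the indices $8(D_n+m)-4$ and $8(D_n+m)$. Hence Lemma 4.1 applies to $K$.

The operator $G=\mathrm{Id}+\sigma K$ satisfies $1/2\le G\le3/2$. Its compression $G_n$ to $X_1\oplus\dots\oplus X_n$ depends only on the first $n$ blocks. For $x\in X_1\oplus\dots\oplus X_{n-1}$ and $\xi\in X_n$,

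$$G_n(x,\xi)=\Big(G_{n-1}x+\sigma\kappa_n(1+\mathrm i)\operatorname{Re}\bar\xi,\ \ \xi+\sigma\big(K_n\xi+\beta_n\bar\xi+\kappa_n\ell_n(x)\big)\Big), \tag{4.8}$$

where scalars stand for constant functions.

The real and imaginary parts of the values of an element of $X$ are its *entries*. An entry in $X_n$ has *weight* $1/d_n$.

**Definition 4.1.** An *$\epsilon$-loop* for $G_n$ is a sequence $x_0,\dots,x_N=-x_0$ in $X_1\oplus\dots\oplus X_n$ in which step $l$ changes only one designated entry, of weight $w_l$, and

$$\max_lr_l\le\epsilon,\qquad\sum_lw_lr_l^2\le\epsilon^2. \tag{4.9}$$

Here the *residual* $r_l$ is the larger of the absolute values of that entry in $G_nx_{l-1}$ and in $G_nx_l$.

Since $G_n\ge1/2$, step $l$ changes its entry by at most $4r_l$. It follows that $\langle G_nx\mid x\rangle$ varies by at most $\sum_l8w_lr_l^2\le8\epsilon^2$ along the polygon through the points of the loop.

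**Proposition 4.1.** *The blocks can be chosen, subject to (4.6), so that each $G_n$ has an $\epsilon_n$-loop with the following properties.*

- (i) *Its entries are bounded by $1$ in $X_1$ and by $3\rho_m$ in $X_m$, for $2\le m\le n$.*
- (ii) *Its initial point $x^n$ satisfies $\|x^1\|=1$ and $\|x^n-x^{n-1}\|\le3\rho_n$ for $n\geq2$.*

*Proof.* We describe the passage from $n-1$ to $n$, and treat $n=1$ at the end. Drop the index $n$ from $\rho_n$, $\kappa_n$, and $\ell_n$. Put $\alpha=1+\sigma\beta_n$ and $\epsilon=\epsilon_{n-1}=\kappa\rho/2\le\rho^2/96$.

Divide each step of the loop for $G_{n-1}$ into $k$ equal steps, which gives $x_0,\dots,x_N=-x_0$ with $N=O(k)$. By (i), $|\ell(x_l)|\le3$. The implied constants below may depend on the old loop, but not on $k$ or on the numbers $h$ and $d$ chosen later.

*Step 1: a curve in the plane.* Let $Q(x)=\langle G_{n-1}x\mid x\rangle$ and

$$H(x,z)=Q(x)+\alpha|z|^2+2\sigma\kappa\,\ell(x)\operatorname{Re}z,\qquad H^*=Q(x_0)+\alpha\rho^2.$$

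For fixed $x$, the level sets of $H(x,\cdot)$ are circles centered at $-c(x)$, where $c(x)=\sigma\kappa\ell(x)/\alpha$. Note that $|c(x_l)|\le\rho/2$.

Let $g_l$ be the designated entry of $G_{n-1}(x_{l-1}+x_l)/2$, so that $|g_l|\le\epsilon$. Choose $z_l\in\mathbb C$ with

$$\operatorname{Re}z_l=-\sigma g_l/\kappa,\qquad|z_l|^2=\rho^2+\alpha^{-1}\big(Q(x_0)-Q(x_l)+2\ell(x_l)g_l\big). \tag{4.10}$$

This is possible because the first quantity has modulus at most $\rho/2$, while the second differs from $\rho^2$ by at most $16\epsilon^2+12\epsilon\le\rho^2/2$.

By (4.10), $H(x_l,z_l)=H^*$. If step $l$ changes an entry of weight $w$ by $\Delta$, then

$$H(x_l,z_l)-H(x_{l-1},z_l)=2w\Delta\,(g_l+\sigma\kappa\operatorname{Re}z_l)=0.$$

Put $z_0=-z_N$. Since $H$ is even, $H(x_0,z_0)=H^*$ as well. Thus, for $1\le l\le N$, the points $z_{l-1}$ and $z_l$ lie on one circle centered at $-c(x_{l-1})$.

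We join them along this circle. There are times $0=\tau_0<\dots<\tau_N=\Theta$, with gaps in $[2\pi,4\pi[$, and a continuous curve $z$ such that

$$z(\tau_l)=z_l,\qquad z'=\mathrm i\sigma\big(z+c(x_{l-1})\big)\ \text{ on }\ ]\tau_{l-1},\tau_l[. \tag{4.11}$$

Extend $z$ by $z(\tau+\Theta)=-z(\tau)$. Then $|z|\le3\rho$. On each arc $z'$ and $z''$ are $O(1)$, and at each junction $z'$ jumps by $O(1/k)$.

*Step 2: the new loop.* Let $h=\Theta/M<1$, where $M$ is a large integer. Take $d=d_n$ and $K_n$ from Lemma 4.2, subject to (4.6), and define $\xi_p$ by (4.2).

Start from $(x_0,\xi_0)$. For $p=1,\dots,Md$, change $\xi_{p-1}$ into $\xi_p$ in two steps, first the real and then the imaginary part at the site $p$. Insert the step from $x_{l-1}$ to $x_l$ just after $p=\lfloor\tau_ld/h\rfloor$. The final point is $(x_N,\xi_{Md})=-(x_0,\xi_0)$, and properties (i) and (ii) hold.

*Step 3: the residuals.* We have $\bar\xi_p=z(ph/d)+O(h)$. By (4.8) and (4.10), the residual of the inserted step $l$ is

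$$|g_l+\sigma\kappa\operatorname{Re}z_l|+O(h+1/k)=O(h+1/k).$$

Next let $\tau=ph/d\in\,]\tau_{l-1},\tau_l]$. The value of $G_n(x_{l-1},\xi_p)$ at the site $p$ of the new block is

$$\alpha\big(z(\tau)+c(x_{l-1})\big)+\sigma(K_n\xi_p)(p)+O(h). \tag{4.12}$$

Apply (4.3) with $v=\mathrm i\sigma(z(\tau)+c(x_{l-1}))$. The term $\sigma\mathrm i\alpha v$ cancels the first term of (4.12). Hence (4.12) is $O(h)$ if $\tau>\tau_{l-1}+h$, and it is $O(h+1/k)$ for the at most $Nd$ other values of $p$. The two states preceding $\xi_p$ differ from it only at the site $p$, by $O(h/d)$. The same bounds therefore hold for both residuals at that site.

The new entries have weight $1/d$. The largest residual is thus $O(h+1/k)$, and the sum in (4.9) is

$$O\big(Mh^2+N(h+1/k)^2\big)=O(kh+1/k),$$

because $Mh=\Theta=O(k)$. Taking first $k$ large and then $h$ small, we obtain an $\epsilon_n$-loop.

For $n=1$ there are no old entries. We carry out Steps 2 and 3 with $c=0$, $z(\tau)=e^{\mathrm i\sigma\tau}$, and $\Theta=\pi$. The residuals and the sum in (4.9) are $O(h)$, and $\|\xi_0\|=1$. $\square$

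### 4.3. A Divergent Orbit

*Proof of Theorem 4.1.* Lemma 4.1 gives an isometry $W:X\to\Xi$ with $W^*AW=G$. The entries determine an orthonormal basis of $X$. Complete its image under $W$ to an orthonormal basis $(e_j)_{j\ge1}$ of $\Xi$, and let $u_j=Ue_j/\|Ue_j\|$.

Stage $n$ is the image of the $n$th loop under $(-1)^{n-1}UW$. Each of its steps, from $y$ to $y'$ say, is parallel to the vector $u_j$ that corresponds to the designated entry. Since $1/2\le G\le3/2$, it satisfies

$$\|y'-y\|\le5\epsilon_n,\qquad\langle y'\mid u_j\rangle^2\le2w_lr_l^2.$$

The stage joins two opposite points. For each $j\le n$ it therefore contains a point $y$ with $|\langle y\mid u_j\rangle|\le5\epsilon_n$. At that point we insert a step with index $j$ and $y'=y$. The indices of all the stages, taken in order, form a chaotic control.

Run (1.1) with this control from $a_0=UWx^1$. When $y'-y$ is parallel to $u_j$, we have the orthogonal decomposition $y'-P_ja=P_j(y-a)+\langle y'\mid u_j\rangle u_j$. Hence

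$$\|y'-P_ja\|^2\le\|y-a\|^2+\langle y'\mid u_j\rangle^2. \tag{4.13}$$

During stage $n$, the distance between the true and the approximate orbit thus grows by at most $\sqrt{27n}\,\epsilon_n\le\sqrt{27n}\,100^{-n}$. These numbers sum to less than $0.1$. Between stages $n-1$ and $n$ the approximate orbit jumps by at most $\sqrt{3/2}\cdot3\rho_n$, and these numbers sum to less than $0.05$. For the same reason, stage $n$ starts within $0.05$ of $(-1)^{n-1}a_0$.

At the start of stage $n$, the true orbit is therefore within $0.2$ of $(-1)^{n-1}a_0$. Since $\|a_0\|\ge1/\sqrt2$, its scalar product with $a_0$ does not converge. $\square$

## 5. Strong Convergence

### 5.1. Matsaev Families

**Definition 5.1.** A *polyhedron with normals in* $(b_j)_{j\in J}$ is a nonempty intersection of finitely many half-spaces of the form $\{a\mid\pm\langle a\mid b_j\rangle\le\beta\}$. It is a *slab* if at most one index $j$ occurs. Hyperplanes and half-spaces are slabs.

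**Lemma 5.1.** *For a Matsaev family there is a constant $\kappa$ such that $\|\mu\|\le\kappa\|\sum_j\mu_jb_j\|$ whenever $\mu$ has finite support and the vectors $b_j$ with $\mu_j\ne0$ are linearly independent.*

*Proof.* Write $\mu=\mu'+\nu$ with $\nu\in\ker G$ and $\mu'\perp\ker G$. With $\gamma$ as in the proof of Proposition 3.1, $\gamma\|\mu'\|^2\le\|\sum_j\mu_jb_j\|^2$.

Let $F$ be a finite set that supports $\ker G$. By independence, restriction to $F\setminus\operatorname{supp}\mu$ is injective on $\ker G$, and $\nu=-\mu'$ on that set. As $F$ has finitely many subsets, $\|\nu\|$ is bounded by a fixed multiple of $\|\mu'\|$. $\square$

**Theorem 5.1.** *Let $(S_i)_{i\in I}$ be a countable family of polyhedra with normals in a Matsaev family, and suppose that $S\ne\emptyset$. Assume that the projections are exact or that all the sets are slabs. Then every orbit of EMOPP converges strongly. Under chaotic control, its limit lies in $S$.*

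*Proof.* A closed convex superset of a slab is a slab with the same normal. In both cases, therefore, all the $S_{i,n}$ are polyhedra with normals in $(b_j)$. We translate so that $0\in S$, and put $r_n^2=\sum_iw_{i,n}\|u_{i,n}\|^2$.

Two facts are taken from [7]. For every orbit, $\sum_nr_n^2<+\infty$ (Propositions 2.3(i) and 2.4). Under chaotic control, a strong limit of an orbit belongs to $S$ (Proposition 5.1(i)). Note also that $\sum_{i\in I_n}\|u_{i,n}\|^2\le r_n^2/\delta$.

If $y$ is the projection of $a$ onto a polyhedron, the description of its normal cone and Carathéodory's theorem give

$$a-y=\sum_j\mu_jb_j,\qquad\|\mu\|\le\kappa\|a-y\|. \tag{5.1}$$

Here each nonzero $\mu_jb_j$ is an outer normal of a defining half-space whose boundary contains $y$, and the bound comes from Lemma 5.1.

*Step 1: the relaxations are bounded.* Suppose that $r_n>0$, and apply (5.1) to the projection $y$ of $a_n$ onto $\bigcap_{i\in I_n}S_{i,n}$. The half-space attached to $j$ contains $P_{i,n}(a_n)$ for some $i\in I_n$. For that $i$ we have $\mu_j\langle a_n-y\mid b_j\rangle\le\mu_j\langle u_{i,n}\mid b_j\rangle$. Summing over $j$, we get

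$$\|a_n-y\|^2\le\|\mu\|\Big(\sum_{i,j}\langle u_{i,n}\mid b_j\rangle^2\Big)^{1/2}\le\kappa\|a_n-y\|\,(\|G\|/\delta)^{1/2}r_n.$$

On the other hand, $y\in S_{i,n}$ for all $i\in I_n$, so $r_n^2\le\langle\sum_iw_{i,n}u_{i,n}\mid a_n-y\rangle$. Hence $L_n\le\|a_n-y\|^2/r_n^2\le\kappa^2\|G\|/\delta$.

*Step 2: decomposition into elementary steps.* Expand each $u_{i,n}$ by (5.1). Pass from $a_n$ to $a_{n+1}$ by treating the indices $i\in I_n$ in turn. For each $i$, add the nonzero vectors $\Delta_jb_j$, where $\Delta_j=-\lambda_nw_{i,n}\mu_j$, one at a time. To an elementary step $p'=p+\Delta_jb_j$ attach the numbers

$$s=\langle P_{i,n}(a_n)\mid b_j\rangle,\qquad t=\langle p'\mid b_j\rangle-s.$$

Since $0\in S_{i,n}$, we have $\Delta_js\le0$.

Consider the steps that belong to a given pair $(i,n)$, and let $p^0$ be the point from which they start. By Step 1, both $\|p^0-P_{i,n}(a_n)\|$ and $\|\Delta\|$ are $O(r_n)$, uniformly in $i$ and $n$. Numbering the indices in the order of their use, we have

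$$t_j=\langle p^0-P_{i,n}(a_n)\mid b_j\rangle+\sum_{k\le j}G_{jk}\Delta_k.$$

The boundedness of $G$, together with (2.7) for $G-\mathrm{Id}$, gives $\sum_jt_j^2=O(r_n^2)$.

List all the elementary steps as $p_m=p_{m-1}+\Delta_mv_m$, where $v_m\in\{b_j\}$. If there are finitely many, the orbit is eventually constant. Otherwise, since $\operatorname{card}I_n\le C$, we have shown that $\sum_mt_m^2<+\infty$. Moreover,

$$p_m=p_{m-1}+\theta_m\frac{t_m-\langle p_{m-1}\mid v_m\rangle}{\|v_m\|^2}\,v_m,\qquad\theta_m=\frac{\Delta_m\|v_m\|^2}{\Delta_m\|v_m\|^2-s_m}\in\,]0,1]. \tag{5.2}$$

*Step 3: averaging.* Let $(\chi_m)$ be independent $\{0,1\}$-valued random variables with means $(\theta_m)$. Define $z_0=p_0$, and define $z_m$ by the recursion (5.2) with $\chi_m$ in place of $\theta_m$ and with the same $t_m$ and $v_m$. By independence, $\mathsf Ez_m=p_m$. For every realization,

$$\|z_m\|^2=\|z_{m-1}\|^2+\chi_m\frac{t_m^2-\langle z_{m-1}\mid v_m\rangle^2}{\|v_m\|^2}.$$

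The norms $\|b_j\|$ are bounded above and away from zero, because $G-\mathrm{Id}$ is compact and no $b_j$ vanishes. Hence $(z_m)$ is bounded by a deterministic constant, and $\sum_m\chi_m\langle z_{m-1}\mid v_m\rangle^2<+\infty$.

The steps with $\chi_m=1$ thus have square-summable coefficients and satisfy $\langle z_m\mid v_m\rangle=t_m$. Applying (3.3) to finite segments of these steps shows that every realization of $(z_m)$ is a Cauchy sequence. By dominated convergence, $(p_m)$ converges strongly, and so does $(a_n)$. $\square$

**Remark 5.1.** For finite $I$, Theorem 5.1 gives parts (vii) and (viii) of [7, Theorem 5.3], and part (vi) in the case of hyperplanes or of exact projections. Other results on finite families under unrestricted control can be found in [2] and [3].

The condition on $\ker G$ in Definition 1.2 cannot be removed, even when $G-\mathrm{Id}$ has finite rank.

**Example 5.1.** Let $M_n=2^n$, and label an orthonormal basis as $u_n$ and $v_{n,k}$, with $n\ge1$ and $1\le k\le M_n$. Put

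$$y_{n,k}=\cos\frac{k\pi}{2M_n}\,u_n+\sin\frac{k\pi}{2M_n}\,u_{n+1}+M_n^{-1}v_{n,k}.$$

Define $T:\Xi\to\mathbb R^2$ as follows. Let $Tu_n$ be $M_n^{-2}(1,0)$ for odd $n$ and $M_n^{-2}(0,1)$ for even $n$. Determine $Tv_{n,k}$ by $Ty_{n,k}=0$. These images are square summable, so $T$ is bounded. Consider the coordinate hyperplanes together with the kernels of the two components of $T$. Then $S=\{0\}$, and $G-\mathrm{Id}$ has rank at most $4$.

The line $\mathbb Ry_{n,k}$ is the intersection of all these hyperplanes except the three with normals $u_n$, $u_{n+1}$, and $v_{n,k}$. By Halperin's theorem [11], applied to increasing finite subfamilies, its projector is a strong limit of finite products of the projectors onto those hyperplanes.

Project $u_1$ successively onto the lines $\mathbb Ry_{n,k}$, in lexicographic order. The successive angles are acute and square summable, so the norms stay bounded away from zero. Now replace each projection by a finite product, with errors of sufficiently small sum. In the $m$th product, include all of the first $m$ hyperplanes that contain the line. The resulting orbit is chaotic and does not converge strongly to $0$. It therefore does not converge strongly at all.

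### 5.2. The Characterization

**Theorem 5.2.** *Let $U$ be a bounded invertible operator on a separable infinite-dimensional real Hilbert space. The following statements are equivalent.*

- (i) *$U^*U\in\mathbb R\,\mathrm{Id}+\mathfrak S_\omega$.*
- (ii) *For every orthonormal basis $(e_j)$ and every countable family of polyhedra with normals in $(Ue_j)$ and with $S\neq\emptyset$, every chaotic orbit of EMOPP with exact projections converges strongly to a point in $S$.*
- (iii) *For every orthonormal basis $(e_j)$, every chaotic orbit of (1.1) on the hyperplanes $\{Ue_j\}^\perp$ converges weakly.*

*Proof.* If $U^*U-c\,\mathrm{Id}\in\mathfrak S_\omega$, then $c>0$ and $(c^{-1/2}Ue_j)$ is a Matsaev family. Thus Theorem 5.1 gives (i)⇒(ii). Since (1.1) is an instance of EMOPP, (ii)⇒(iii). Theorem 4.1 gives (iii)⇒(i). $\square$

**Corollary 5.1.** *Let $A$ be a bounded, self-adjoint, positive, invertible operator on such a space. The Gauss–Seidel iteration*

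$$x_{n+1}=x_n+\frac{\langle y-Ax_n\mid e_{j(n)}\rangle}{\langle Ae_{j(n)}\mid e_{j(n)}\rangle}\,e_{j(n)}$$

*converges to $A^{-1}y$ for all $x_0$ and $y$, all orthonormal bases, and all chaotic controls if and only if $A\in\mathbb R\,\mathrm{Id}+\mathfrak S_\omega$. This holds for both the strong and the weak topology.*

*Proof.* With $U=A^{1/2}$, the substitution $a_n=U(x_n-A^{-1}y)$ turns the iteration into (1.1). $\square$

**Remark 5.2.** Suppose that $A$ has an orthonormal eigenbasis with eigenvalues $1+c\,(\ln(k+2))^{-p}$, where $c,p>0$. Then chaotic relaxation converges in every orthonormal basis exactly when $p>1$, however small $c$ is. In particular, the theorems of Ostrowski [18] and of Amemiya and Ando [1] do not extend to infinite systems, even with condition numbers arbitrarily close to $1$.

**Remark 5.3.** The quantifier over bases in Theorem 5.2 is essential. If $(e_j)$ diagonalizes $U^*U$, the normals are orthogonal and all orbits converge. The theorem identifies the best possible condition among those that depend only on the unitary equivalence class of the Gram operator of a Riesz basis. It does not classify individual bases.

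### 5.3. Iterations with Delays

Proposition 2.1 requires no symmetry, and Lemma 2.1(iii) allows the sampling to lag by any amount. This leads to a sharp result in finite dimension.

**Theorem 5.3.** (i) *Let $K$ be a real $d\times d$ matrix with $\|K\|_\omega<1/546$, which holds if $\|K\|<1/(546(1+\ln d))$. Let $g_1,\dots,g_d:\mathbb R\to\mathbb R$ be nonexpansive. For each $j$, let $n_j\ge1$ and let $(\tau_j(n))_{n\ge n_j}$ be a nondecreasing unbounded sequence of integers with $0\le\tau_j(n)<n$. Suppose that*

$$x_j(n)=x_j(0)\quad(n<n_j),\qquad x_j(n)=g_j\big((Kx(\tau_j(n)))_j\big)\quad(n\ge n_j). \tag{5.3}$$

*Then $(x(n))$ converges to the unique solution of the system $x_j=g_j((Kx)_j)$, $1\le j\le d$.*

(ii) *For every $d\ge8$ there is a matrix $K$ with $\|K\|\le16/\ln(d/4)$ for which (5.3) has an unbounded orbit, with $g_j=\mathrm{Id}$, cyclic control, and no delay.*

*Proof.* (i) Put $\tau_j(n)=\tau_j(n_j)$ for $n<n_j$. On $\{0,\dots,N\}$, with $N\ge\max_jn_j$, the string $x_j$ is the sum of $g_j\circ(Kx)_j\circ\tau_j$ and a string with a single jump. Lemma 2.1 and Proposition 2.1 give

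$$(1-546\|K\|_\omega)\,[\![x]\!]\le\frac12\Big(\sum_j|x_j(n_j)-x_j(0)|^2\Big)^{1/2}.$$

The right side does not depend on $N$. By Lemma 2.1(ii) and (iv), each coordinate is a Cauchy sequence. The limit solves the system, and the solution is unique because $\|K\|<1$.

(ii) Let $m=\lfloor d/4\rfloor$ and $c=4/\sum_{l\le m}l^{-1}$. With indices modulo $d$, put

$$(Kx)_s=c\sum_{l\le m}(x_{s-l}-x_{s+l})/l.$$

The classical bound $|\sum_{l\le m}\sin(l\theta)/l|\le2$ gives $\|K\|\le4c\le16/\ln(d/4)$.

The successive values $y_p$ written by the cyclic iteration obey $y_p=c\sum_{l\le m}(y_{p-l}-y_{p+l-d})/l$. The sequence $y_p=q^{-p}$ is a solution if

$$c\sum_{l\le m}(q^l-q^{d-l})/l=1.$$

The left side vanishes at $q=1$. At $q=1-1/d$ it exceeds $1$, because $q^l\ge3/4$ and $q^{d-l}\le e^{-3/4}<1/2$. Hence there is a root $q\in\,]0,1[$, and the corresponding orbit is unbounded. $\square$

**Remark 5.4.** Chazan and Miranker [6] allow an update to combine coordinates of different ages, read in any order. In that model, convergence for all schedules is equivalent to the matrix $(|K_{jk}|)$ having spectral radius less than $1$. Multiples of Hadamard matrices show that a bound on $\|K\|$ can ensure this only if it is of order $d^{-1/2}$. By Theorem 5.3, reading whole iterates in chronological order raises the threshold to order $1/\log d$.
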